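# Lower bounds for a cross-validated estimate of the gap time hazard in recurrent event data

Claude

*Autonomous unpublished manuscript*

**Abstract** Du (2009) estimates the gap time hazard of recurrent events by penalized likelihood and selects the smoothing parameter by an approximate delete-one-subject cross-validation score. The rate obtained there for nonrandom smoothing parameters is a power of the total number $N$ of gaps. We show that it cannot be extended to the selected estimate. For one smoothing parameter searched above a lower limit, and under regularity conditions that we verify in cubic spline examples, we find the exact asymptotic inefficiency of the score. In examples with a continuous baseline covariate, $n$ subjects and $N=o(n^{9/2})$, the squared error has order $n^{-8/9}$, whereas a score built from martingale residuals attains $N^{-8/9}$. The average coverage of the Bayesian confidence intervals can tend to zero. When the covariate is the number of past recurrences, the score undersmooths instead. For exponential gap times and follow-up $\tau\to\infty$ with $\log n=o(\tau)$, minimizing it globally gives Kullback–Leibler loss at least $1/(5n)$ with probability tending to one, even for a homogeneous Poisson process.

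**Keywords** Penalized likelihood · Recurrent event · Cross-validation · Lower bound · Bayesian confidence interval

## 1 Introduction

A study of recurrent events can grow by enrolling more subjects or by following each of them through more recurrences. If the gap times are conditionally independent given covariates, both add information about the gap time hazard. One expects the accuracy of a good estimate to be governed by the number $N$ of gaps, which may far exceed the number $n$ of subjects.

Du (2009) proposed a penalized likelihood estimate of this hazard, allowing covariates such as the number of past recurrences, and gave a convergence rate in terms of $N$. That result concerns a nonrandom smoothing parameter. In practice the parameter is chosen by a delete-one-subject score, adapted from the single event score in Gu (2002) and assessed by simulation. Du also left open whether the resulting Bayesian confidence intervals have the across-the-function coverage that Nychka (1988) found for the intervals of Wahba (1983).

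The closest theory is positive and concerns least squares. Li (1986) proved the optimality of generalized cross-validation. Xu and Huang (2012) showed that leave-subject-out cross-validation and an approximation to it track the loss at nonrandom smoothing parameters. For hazards, Huang and Su (2021) give rates for penalized splines with nonrandom tuning. We know of no analysis of the estimate selected by Du's score.

That score deletes a subject's events but keeps the subject's time at risk. We show that this has three consequences.

First, with a continuous baseline covariate the score overcharges for flexibility, by a factor of the order of the number of recurrences per subject. Theorem 1 gives the exact loss of efficiency for one smoothing parameter, under regularity conditions and a lower limit on the search range. In the examples of Sect. 3, further recurrences do not improve the order of the error at all. Under the same conditions, a residual-based score is asymptotically optimal.

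Second, Theorem 2 gives the limiting average coverage of the intervals for a sufficiently smooth hazard. It can be zero, so the coverage question has a negative answer for the procedure as proposed.

Third, the score hardly charges for fitting a separate effect to each number of past recurrences. With exponential gaps and long follow-up, Theorem 3 shows that its global minimizer nearly interpolates the data. The mechanism resembles the minimal penalty phenomenon of Birgé and Massart (2007).

Section 2 describes the method and states the general results. Section 3 evaluates them in examples, Sect. 4 treats the number of past recurrences, and Sect. 5 contains closing remarks. Proofs are in the appendices.

## 2 Penalized likelihood method

### 2.1 Model

There are $n$ independent and identically distributed subjects, and subject $i$ contributes $\Xi_i\ge1$ gaps. The covariate $U_{ij}$ and censoring time $C_{ij}$ of the $j$th gap are determined when it begins. Given the history to that moment, the gap time $T_{ij}$ has hazard $e^{\eta_0(t,U_{ij})}$. We observe $X_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=I_{[T_{ij}\le C_{ij}]}$.

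In Du's main design the subject is followed on an interval $[0,C_i]$, and $C_{ij}$ is the follow-up time that remains. Separate censoring of each gap is considered in Sect. 5 of that article.

Write $x_{ij}=(X_{ij},U_{ij})$, $K_i=\sum_j\delta_{ij}$, $N=\sum_i\Xi_i$, $m=EK_1$ and $\bar N=nm$. Define
$$
\mathsf N_i(f)=\sum_{j}\delta_{ij}f(x_{ij}),\qquad
\mathsf A_i(f)=\sum_{j}\int_0^{X_{ij}}(fe^{\eta_0})(t,U_{ij})\,dt,\qquad
\mathsf M_i=\mathsf N_i-\mathsf A_i,
$$
and let $\mathsf N,\mathsf A,\mathsf M$ be the sums over $i$. When the gaps of a subject are laid end to end, $\mathsf M_i(f)$ is the integral of a predictable process against a counting process martingale. Hence, for bounded $f$ and $h$,
$$
E\,\mathsf M_i(f)=0,\qquad E\{\mathsf M_i(f)\mathsf M_i(h)\}=mV(f,h),\qquad V(f,h)=\int fh\,d\mu, \tag{1}
$$
where $\mu=E\mathsf A_1/m=E\mathsf N_1/m$ is a probability measure. Our loss is $V(f)=V(f,f)$. Up to normalization it is Du's quadratic loss, with the probability of being at risk as the weight.

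### 2.2 Estimation

The negative log likelihood is $\ell(\eta)=-\mathsf N(\eta)+\mathsf A(e^{\eta-\eta_0})$, in which $\eta_0$ cancels. Let $\mathcal H=\mathcal N_J\oplus\mathcal H_J$ be a reproducing kernel Hilbert space with roughness penalty $J$. The null space $\mathcal N_J$ is finite dimensional and contains the constants, and $\mathcal H_J$ has kernel $R_J$. The estimate $\eta_\lambda$ minimizes
$$
\ell(\eta)+\tfrac12\bar N\lambda J(\eta)\quad\text{over}\quad
\mathcal H_n=\mathcal N_J\oplus\operatorname{span}\{R_J(x_{ij},\cdot):\delta_{ij}=1\}. \tag{2}
$$
Du has $N$ in place of $\bar N$, which only relabels the fits. Comparing (2) at two values of $\lambda$ shows that $\ell(\eta_\lambda)$ is nondecreasing and $J(\eta_\lambda)$ is nonincreasing in $\lambda$.

The Hessian form of (2) is $H_\lambda(f)=\mathsf A(e^{\eta_\lambda-\eta_0}f^2)+\bar N\lambda J(f)$. For a linear functional $a$, put
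$$
|a|_\lambda^2=\sup_{0\ne f\in\mathcal H_n}a(f)^2/H_\lambda(f),
$$
and let $\langle\cdot,\cdot\rangle_\lambda$ be the corresponding inner product.

### 2.3 Smoothing parameter selection

The matrix $\breve Q^TH^{-1}\breve Q$ in Eq. (9) of Du (2009) has entries $N\langle\mathsf N_i,\mathsf N_l\rangle_\lambda$. With $w_i=\Xi_i/N$, the score in that equation, multiplied by $N$, is therefore
$$
\mathrm{CV}_\alpha(\lambda)=\ell(\eta_\lambda)+\alpha P(\lambda),\qquad
P(\lambda)=\sum_{i=1}^n\frac{\langle\mathsf N_i,\mathsf N_i-w_i\mathsf N\rangle_\lambda}{1-w_i}. \tag{3}
$$
Du uses $\alpha=1.4$ in the data analysis.

In (3) the events of a subject are compared with a share of everybody's events. Comparing them with the subject's own fitted exposure gives
$$
\mathrm{CV}_*(\lambda)=\ell(\eta_\lambda)+\sum_{i=1}^n|\hat{\mathsf M}_i|_\lambda^2,\qquad
\hat{\mathsf M}_i(f)=\mathsf N_i(f)-\mathsf A_i(e^{\eta_\lambda-\eta_0}f). \tag{4}
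$$
This form is not new. It is the familiar one-step approximation to cross-validation; see Stone (1977), Commenges et al. (2012) and Wood (2024).

### 2.4 Bayesian confidence intervals

Du's interval at $x$ is $\eta_\lambda(x)\pm z\sigma_\lambda(x)$. Here $z$ is a normal quantile and $\sigma_\lambda(x)$ is the $|\cdot|_\lambda$ norm of evaluation at $x$. For a selected $\hat\lambda$, the average coverage probability is
$$
\mathrm{ACP}=\int\Pr\{|\eta_{\hat\lambda}(x)-\eta_0(x)|\le z\sigma_{\hat\lambda}(x)\}\,\mu(dx).
$$

### 2.5 Asymptotic results

Let $n\to\infty$. The law of a subject may change with $n$, so that $m$ can grow, but $\mathcal H$, $J$, $\eta_0\in\mathcal H$ and $\mu$ are fixed.

**Condition 1:** $V+J$ is equivalent to the squared norm of $\mathcal H$, and $\mathcal H$ has a basis $\zeta_\nu$ that is orthonormal for $V$ and orthogonal for $J$. Put $\pi_\nu=J(\zeta_\nu)$, $s_\nu=(1+\lambda\pi_\nu)^{-1}$ and $G_\lambda(x,y)=\sum_\nu s_\nu\zeta_\nu(x)\zeta_\nu(y)$. For some $r>1$, $\lambda^{1/r}G_\lambda(x,x)$ is bounded over $x$ and $\lambda\le1$. As $\lambda\to0$ it converges $\mu$-almost everywhere to a limit $g(x)>0$. Write $\bar g=\int g\,d\mu$.

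**Condition 2:** With $\eta_{\nu,0}=V(\eta_0,\zeta_\nu)$, one has $\beta(\lambda):=\sum_\nu(s_\nu\lambda\pi_\nu\eta_{\nu,0})^2\sim B\lambda^p$ as $\lambda\to0$, for some $B>0$ and $1<p\le2$. Write $q=pr$.

**Condition 3:** $E\Xi_1^4=O(m^4)$.

**Condition 4:** There are numbers $\kappa=\kappa_n\ge1$ with $m=O(\kappa)$ such that, as $\lambda\to0$ and uniformly in $n$,
$$
E\sum_{j,l}\delta_{1j}\delta_{1l}G_\lambda(x_{1j},x_{1l})\sim\kappa\,m\,\bar g\,\lambda^{-1/r}.
$$

**Condition 5:** The scores are minimized over $\Lambda_n=[\underline\lambda,\infty)$, where $n\underline\lambda^{2/r}\to\infty$ and $\underline\lambda=o(\bar N^{-r/(q+1)})$.

Conditions 1 and 2 specify the leading terms of the variance and the squared bias, and $r$ and $p$ have the same roles as in Du (2009). Condition 4 defines the inflation factor $\kappa$. The terms with $j=l$ alone would give $\kappa=1$, and the excess comes from pairs of events in one subject. When the law of a subject is fixed, the first part of Condition 5 is Du's restriction $N\lambda^{2/r}\to\infty$. The second part keeps the best $\lambda$ inside the range. We do not assume that the estimates are bounded.

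**Theorem 1** *Assume Conditions 1–5, fix $\alpha\ge1$, and put*
$$
\rho=1+\frac{2r}{r-1}(\alpha\kappa-1),\qquad L_n=\inf_{\lambda\in\Lambda_n}V(\eta_\lambda-\eta_0).
$$
*Then $\bar N^{q/(q+1)}L_n$ converges in probability to a positive constant. The minimizers $\hat\lambda$ of (3) and $\hat\lambda_*$ of (4) satisfy*
$$
\frac{V(\eta_{\hat\lambda}-\eta_0)}{L_n}=\frac{\rho+q}{(q+1)\rho^{1/(q+1)}}\{1+o_p(1)\},\qquad
\frac{V(\eta_{\hat\lambda_*}-\eta_0)}{L_n}=1+o_p(1). \tag{5}
$$
*In particular, $V(\eta_{\hat\lambda}-\eta_0)$ has exact order $n^{-q/(q+1)}$ in probability.*

When $p=2$, monotone convergence shows that $b=\sum_\nu\pi_\nu\eta_{\nu,0}\zeta_\nu$ lies in $L_2(\mu)$, with $V(b)=B$. Put $\tilde b=b\{\bar g/(Bg)\}^{1/2}$ and $z'=z\{r/(r-1)\}^{1/2}$. Let $\Psi(y)=\Phi(z'-y)-\Phi(-z'-y)$, where $\Phi$ is the standard normal distribution function.

**Theorem 2** *In the setting of Theorem 1, let $p=2$ and select $\lambda$ by (3). If $\rho\to\rho_\infty<\infty$, then*
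$$
\mathrm{ACP}\to\int\Psi\Big(\sqrt{\rho_\infty/(2r)}\;\tilde b(x)\Big)\mu(dx). \tag{6}
$$
*If $\rho\to\infty$ and $b\ne0$ almost everywhere, then $\mathrm{ACP}\to0$. If $\lambda$ is selected by (4), then (6) holds with $1$ in place of $\rho_\infty$.*

Both proofs are in Appendix B. The comparison of bias with posterior variance behind (6) is due to Nychka (1988) in Gaussian regression. The loss of coverage here comes from $\rho$.

## 3 Examples

The examples use cubic splines on $[0,1]$. Throughout this section $\eta_0$ is nonlinear, and each of its components has a square integrable fourth derivative and second and third derivatives that vanish at 0 and 1. Appendix C verifies Conditions 1–4 with $r=4$ and $p=2$, and computes $\kappa$. Thus $q=8$ and $\rho=(8\alpha\kappa-5)/3$.

### 3.1 Performance of cross-validation

*Example 1 (No covariate)* Let $\eta=\eta(t)$ and follow each subject on $[0,1]$. Then $\kappa=1$. The score (3) is asymptotically optimal for $\alpha=1$ and loses about 3% for $\alpha=1.4$. The simulation that Du reports for calibrating $\alpha$ also had no covariate. □

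*Example 2 (Proportional hazards)* Let $U_{ij}=U_i$ have a continuous positive density $f_U$ on $[0,1]$. Take $\eta=\eta_t(t)+\eta_u(u)$ and $J=\int(\eta_t'')^2+\theta^{-1}\int(\eta_u'')^2$, with $\theta$ fixed. Consider two designs:

(i) each subject is followed on $[0,1]$;

(ii) each subject contributes $\tau=\tau_n$ gaps, each censored at 1.

Let $\mu_t,\mu_u$ be the marginal densities of $\mu$, and let $\omega(u)=E\{K_1(K_1-1)\mid U_1=u\}/E(K_1\mid U_1=u)$. Then
$$
\kappa=1+\frac{\theta^{1/4}\int\omega\,\mu_u^{1/4}}{\int\mu_t^{1/4}+\theta^{1/4}\int\mu_u^{1/4}}. \tag{7}
$$
In design (i), $\kappa>1$, so (3) is inefficient for every $\alpha\ge1$. In design (ii), $\omega(u)=(\tau-1)\Pr(T_{11}\le1\mid U_1=u)$, so $\kappa$ has order $\tau$. □

*Example 3 (Exponential gap times)* Let $U_i$ be as in Example 2 and let $\eta=\eta(u)$, so that the domain reduces to the covariate axis. Follow each subject on $[0,\tau]$, where $\tau=\tau_n$ is bounded away from zero. Then $\mu_u\propto f_Ue^{\eta_0}$ and
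$$
\kappa=1+\tau\int e^{\eta_0}\mu_u^{1/4}\Big/\int\mu_u^{1/4}. \qquad\square
$$

In Examples 2(ii) and 3, $N$ has order $n\tau$, and Condition 5 can be met whenever $\tau=o(n^{7/2})$. Theorem 1 then gives the following.

**Corollary 1** *In Examples 2(ii) and 3, let $\tau=o(n^{7/2})$ and assume Condition 5. For every fixed $\alpha\ge1$, the loss of the estimate selected by (3) has exact order $n^{-8/9}$ in probability. The loss of the estimate selected by (4) has exact order $N^{-8/9}$.*

For instance, $\tau=n^3$ gives the rates $N^{-2/9}$ and $N^{-8/9}$.

### 3.2 Coverage properties

In Example 3, let $\eta_0^{(4)}$ equal $-1$ on $[1/4,3/4]$ and $1$ elsewhere. This function is orthogonal to linear functions, so the boundary conditions can be met. Take $f_U\propto e^{-\eta_0}$. Then $\mu_u=1$, $b=\eta_0^{(4)}$ and $|\tilde b|=1$.

For fixed $\tau$ the limit (6) is $\Psi(\sqrt{\rho/8})$. If $\tau\to\infty$ within the range of Corollary 1, the coverage tends to zero. Table 1 evaluates the limits for fixed $\tau$. Here $\kappa-1=\tau\int e^{\eta_0}\ge\tau/\int e^{-\eta_0}=m$, so an average of four recurrences per subject already gives $\kappa\ge5$.

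**Table 1** Limits (5) and (6) for nominal 95% intervals, with $\alpha=1.4$ in (3)

| | Score (4) | (3), $\kappa=2$ | (3), $\kappa=5$ | (3), $\kappa=10$ | (3), $\kappa=20$ |
|---|---|---|---|---|---|
| Loss relative to the best $\lambda$ | 1 | 1.26 | 2.03 | 3.26 | 5.59 |
| Average coverage | 0.97 | 0.92 | 0.79 | 0.56 | 0.22 |

## 4 Application: the number of past recurrences

Now let $U_{ij}=j-1$. Suppose that the gap following $k$ recurrences is exponential with rate $e^{\eta_0(k)}$, where $\sup_k|\eta_0(k)|<\infty$. We fit a function of $k$ alone on the observed range of $k$. The penalty may be any of the three in Du's Examples 1 and 2: nominal, ordinal, or cubic spline with that range rescaled to $[0,1]$.

If every subject is followed through the same number of recurrences, then all the $\mathsf N_i$ coincide and $P(\lambda)$ vanishes identically. The noise lies entirely in the times at risk, which (3) does not delete. The next theorem shows that the effect persists under censoring at a fixed time. It uses the loss by which Du assesses the score,
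$$
\mathrm{KL}(\eta_0,\eta)=N^{-1}\mathsf A\{e^{\eta-\eta_0}-1-(\eta-\eta_0)\}.
$$
Conditions 1–5 are not needed.

**Theorem 3** *In the model of this section, follow each subject on $[0,\tau]$. Let $\tau\to\infty$, with $n=n(\tau)\ge2$ and $\log n=o(\tau)$. Fix $\alpha>0$, and let $\hat\lambda$ satisfy $\mathrm{CV}_\alpha(\hat\lambda)\le\inf_{\lambda>0}\mathrm{CV}_\alpha(\lambda)+1$. Then*
$$
\Pr\{\mathrm{KL}(\eta_0,\eta_{\hat\lambda})\ge1/(5n)\}\to1 .
$$

The proof is in Appendix D. For fixed $n$, the estimate is inconsistent although $N\to\infty$. The theorem covers a homogeneous Poisson process, for which the constant fit $\log\{\sum_iK_i/(n\tau)\}$ has loss $O_p(1/N)$. Under the nominal and ordinal penalties, that fit is the limit of $\eta_\lambda$ as $\lambda\to\infty$. The score therefore loses a factor of order at least $\tau$.

## 5 Discussion

A rate in terms of the number of gaps does not survive selection by (3), and neither does across-the-function coverage. The score can err in either direction, depending on whether the covariate is shared by all gaps of a subject or takes each value once per subject. No fixed $\alpha$ removes the difficulty. These lower bounds concern the approximation (3), and do not apply to exact delete-one-subject cross-validation.

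Our results are for one smoothing parameter. They do not cover the joint selection of several parameters in a tensor product model, so they make no claim about Du's analysis of the bladder tumor data. The optimality of (4) is proved under Conditions 1–5 and has not been established in the setting of Sect. 4.

## Appendix A: a bound on the cross-validation score

**Lemma 1** *Let $\mathsf D_i=\mathsf N_i-w_i\mathsf N$ and $c_i=w_i/(1-w_i)-c$, for any number $c$. Then*
$$
P(\lambda)=\sum_i\frac{|\mathsf D_i|_\lambda^2}{1-w_i}+\sum_ic_i\langle\mathsf N,\mathsf D_i\rangle_\lambda\ \ge\ -\frac14|\mathsf N|_\lambda^2\sum_ic_i^2,
$$
*and $|\mathsf N|_\lambda^2\le N+2\{\ell(0)-\ell(\eta_\lambda)\}$.*

*Proof* Substitute $\mathsf N_i=\mathsf D_i+w_i\mathsf N$ in (3) and use $\sum_i\mathsf D_i=0$ to get the identity. Completing the square in each term gives the lower bound.

The normal equations of (2) are $\mathsf N(f)=\mathsf A(e^{\eta_\lambda-\eta_0}f)+\bar N\lambda J(\eta_\lambda,f)$. Taking $f=1$ gives $\mathsf A(e^{\eta_\lambda-\eta_0})\le N$. The Cauchy–Schwarz inequality then yields $\mathsf N(f)^2\le\{N+\bar N\lambda J(\eta_\lambda)\}H_\lambda(f)$. Finally, compare (2) at $\eta_\lambda$ and at $0$. □

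## Appendix B: proofs of Theorems 1 and 2

Steps 1–3 follow the outline of Gu (2002, Chapter 8) and Du (2009), with additions that give leading constants and uniformity in $\lambda$.

Write $\|f\|_\lambda^2=(V+\lambda J)(f)$. The dual norm on $\mathcal H$ is given by $\|a\|_{*\lambda}^2=\sum_\nu s_\nu a(\zeta_\nu)^2$. Put
$$
d=\bar g\lambda^{-1/r},\qquad v=(1-1/r)d/\bar N,\qquad R_\rho(\lambda)=B\lambda^p+\rho v,\qquad R=R_1 .
$$
The minimizer $\lambda(\rho)$ of $R_\rho$ solves $B\lambda^p=\rho v/q$. By Condition 1, for $\lambda\le1$ and a generic constant $C$,
$$
|G_\lambda(x,y)|\le Cd,\qquad \|f\|_\infty^2\le Cd\|f\|_\lambda^2. \tag{8}
$$
Condition 3 implies that $m$ is bounded away from zero, and with (1) it gives $E\mathsf A_1(1)^2=O(m^2)$. By (8) and Conditions 3 and 4, $\rho\asymp\kappa\asymp m$. Hence $\lambda(\rho)\asymp n^{-r/(q+1)}$.

Dominated convergence gives $\sum s_\nu\sim d$. The derivative of $\lambda s_\nu$ is $s_\nu^2$, which is monotone in $\lambda$. An asymptotic power law can be differentiated when the derivative is monotone, so for almost every $x$,
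$$
\sum_\nu s_\nu^2\sim(1-1/r)d,\qquad \sum_\nu s_\nu^2\zeta_\nu(x)^2\sim(1-1/r)g(x)\lambda^{-1/r}. \tag{9}
$$
Since $p>1$, we also have
$$
\sum_\nu s_\nu(\lambda\pi_\nu\eta_{\nu,0})^2=\lambda\int_0^\lambda\beta(t)t^{-2}dt=O(\lambda^p). \tag{10}
$$

Let $\bar\lambda=1/\log n$ and $I_n=[\underline\lambda,\bar\lambda]$. On $I_n$ we have, uniformly, $d\to\infty$, $d^2/n\to0$ and $dR\to0$. In Steps 1–4, all $o_p$ and $O_p$ terms are uniform over $I_n$.

**Step 1: Uniform laws.**

First, uniformly in $f,h\in\mathcal H$,
$$
\bar N^{-1}\mathsf A(fh)=V(f,h)+o_p(1)\|f\|_\lambda\|h\|_\lambda,\quad\text{and likewise for }\mathsf N. \tag{11}
$$
Indeed, the squared relative error is at most $\sum_{\nu,\nu'}s_\nu s_{\nu'}\{\bar N^{-1}\mathsf A(\zeta_\nu\zeta_{\nu'})-V(\zeta_\nu,\zeta_{\nu'})\}^2$. This is nonincreasing in $\lambda$. Its mean is at most $n\bar N^{-2}E\iint G_\lambda^2\,d\mathsf A_1d\mathsf A_1\le Cd^2/n$, which tends to zero at $\underline\lambda$. The same argument applies to $\mathsf N$.

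Next let $Z_\nu=\bar N^{-1/2}\mathsf M(\zeta_\nu)$, which are orthonormal by (1), and let $Q_j=\sum s_\nu^jZ_\nu^2$. We claim that
$$
\frac{Q_1}{d},\qquad\frac{Q_2}{(1-1/r)d},\qquad\frac{\sum_i\|\mathsf M_i\|_{*\lambda}^2}{\bar Nd},\qquad\frac{\sum_i\|\mathsf N_i\|_{*\lambda}^2}{\bar N\kappa d}\qquad\text{all equal }1+o_p(1). \tag{12}
$$
The four means tend to 1 by (1), (9) and Condition 4.

For a Hilbert space valued martingale started at zero, the Burkholder–Davis–Gundy inequality bounds the fourth moment of its norm by a constant times the second moment of its quadratic variation (Marinelli and Röckner 2016). Thus
$$
E\|\mathsf M_1\|_{*\lambda}^4\le CE\Big\{\sum_j\delta_{1j}G_\lambda(x_{1j},x_{1j})\Big\}^2\le Cd^2m^2 .
$$
Also $E\|\mathsf N_1\|_{*\lambda}^4\le Cd^2m^4$ by (8). So the last two ratios have variance $O(1/n)$. Expanding $Q_j$ into diagonal and off-diagonal pairs of subjects gives
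$$
\operatorname{var}Q_j\le n\bar N^{-2}E\|\mathsf M_1\|_{*\lambda}^4+2\sum s_\nu^{2j}\le C(d^2/n+d).
$$

Apply Chebyshev's inequality on a geometric grid of fixed ratio covering $I_n$. The grid has $O(\log n)$ points, and the sum of $1/d+1/n$ over it tends to zero. The numerators in (12) are monotone in $\lambda$ and the grid ratio can be arbitrarily close to 1, so (12) follows. It also holds at $\epsilon\lambda$, for any fixed $\epsilon\in(0,1)$.

Finally let $Y_j(\lambda)=\sum s_\nu^j\lambda\pi_\nu\eta_{\nu,0}Z_\nu$ for $j=1,2$. Each partial sum, and its derivative in $\log\lambda$, has second moment at most $\beta(\lambda)$. Integration and Fatou's lemma give $E\sup_{[\lambda,2\lambda]}Y_j^2\le C\lambda^p$. Markov's inequality, summed over dyadic intervals, gives $Y_j^2=o_p(\lambda^pd)$. Hence
$$
\bar N^{-1/2}Y_j=o_p(R). \tag{13}
$$

**Step 2: The space $\mathcal H_n$.**

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\mathcal H_n$, and let $h=f-\Pi f$. Then $J(h,\Pi f)=0$, and $h$ vanishes at every uncensored $x_{ij}$. So $\mathsf N(h^2)=\mathsf N(h\,\Pi f)=0$, and (11) gives, uniformly in $f$,
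$$
V(h)=o_p(1)\|h\|_\lambda^2,\qquad \|f\|_\lambda^2=\{1+o_p(1)\}(\|\Pi f\|_\lambda^2+\|h\|_\lambda^2). \tag{14}
$$
Consequently, for fixed $\epsilon\in(0,1)$ and all continuous linear functionals $a$,
$$
|a(h)|\le\|a\|_{*\epsilon\lambda}\|h\|_{\epsilon\lambda}\le\{\epsilon+o_p(1)\}^{1/2}\|a\|_{*\epsilon\lambda}\|h\|_\lambda. \tag{15}
$$

**Step 3: Linear approximation.**

Let $\tilde\Delta=\sum s_\nu(\bar N^{-1/2}Z_\nu-\lambda\pi_\nu\eta_{\nu,0})\zeta_\nu$ and $\tilde\eta=\eta_0+\tilde\Delta$. By (10), (12) and (13), $\|\tilde\Delta\|_\lambda^2=O_p(R)$ and
$$
\begin{aligned}
V(\tilde\Delta)&=\beta+Q_2/\bar N-2\bar N^{-1/2}Y_2=R+o_p(R),\\
\bar N^{-1}\mathsf M(\tilde\Delta)&=Q_1/\bar N-\bar N^{-1/2}Y_1=d/\bar N+o_p(R).
\end{aligned}
$$

For $h=\tilde\eta-\Pi\tilde\eta$, the definition of $\tilde\Delta$ gives
$$
\lambda J(h)=\lambda J(\tilde\eta,h)=\bar N^{-1}\mathsf M(h)-V(\tilde\Delta,h).
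$$
Since $\|\bar N^{-1}\mathsf M\|_{*\lambda}^2=Q_1/\bar N$, it follows from (12), (14) and (15) that $\|h\|_\lambda^2\le\{C\epsilon^{1-1/r}+o_p(1)\}R$. As $\epsilon$ is arbitrary, $\|h\|_\lambda^2=o_p(R)$.

At $\eta=\eta_0+f$, the criterion (2) divided by $\bar N$ equals, up to a term free of $f$,
$$
\tfrac12\|f-\tilde\Delta\|_\lambda^2+\{\bar N^{-1}\mathsf A(e^f-1-f)-\tfrac12V(f)\}.
$$
On the ball $\|f-\tilde\Delta\|_\lambda^2\le R$, (8) gives $\|f\|_\infty^2=O_p(dR)=o_p(1)$. By (11), the term in braces is $o_p(R)$ there. Thus, with probability tending to one, the criterion is larger on the sphere $\|\eta-\tilde\eta\|_\lambda^2=\epsilon R$ than at the interior point $\Pi\tilde\eta\in\mathcal H_n$. By convexity, $\eta_\lambda$ exists and $\|\eta_\lambda-\tilde\eta\|_\lambda^2=o_p(R)$.

By (11) the criterion is strictly convex. Having a minimizer, it is coercive on $\mathcal H_n$, and it remains so for all larger $\lambda$. So $\eta_\lambda$ exists uniquely throughout $\Lambda_n$, with probability tending to one. On $I_n$ we conclude that $\|\eta_\lambda-\eta_0\|_\infty=o_p(1)$ and
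$$
V(\eta_\lambda-\eta_0)=R+o_p(R),\qquad
\frac{\ell(\eta_\lambda)-\ell(\eta_0)}{\bar N}=\frac R2-\frac d{\bar N}+o_p(R). \tag{16}
$$

**Step 4: The two scores.**

By Step 3 and (11), $H_\lambda(f)=\{1+o_p(1)\}\bar N\|f\|_\lambda^2$. With (14) and (15) this gives, uniformly in $a$ and with probability tending to one,
$$
\|a\|_{*\lambda}-(2\epsilon)^{1/2}\|a\|_{*\epsilon\lambda}\le\{1+o_p(1)\}\bar N^{1/2}|a|_\lambda,\qquad
\bar N^{1/2}|a|_\lambda\le\{1+o_p(1)\}\|a\|_{*\lambda}. \tag{17}
$$
Apply Minkowski's inequality over $i$, use (12) at $\lambda$ and at $\epsilon\lambda$, and let $\epsilon\to0$. Since $\epsilon^{1-1/r}\to0$,
$$
\sum_i|\mathsf N_i|_\lambda^2=\kappa d\{1+o_p(1)\},\qquad\sum_i|\mathsf M_i|_\lambda^2=d\{1+o_p(1)\}.
$$

Condition 3 gives $N\asymp\bar N$ in probability and $\sum w_i^2=O_p(1/n)$. For every $\lambda\in\Lambda_n$ we have $\ell(0)-\ell(\eta_\lambda)\le\ell(0)-\ell(\eta_{\underline\lambda})=O_p(\bar N)$, by (16) and the boundedness of $\eta_0$. Lemma 1 with $c=0$ therefore yields
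$$
\sup_{\Lambda_n}|\mathsf N|_\lambda^2=O_p(\bar N),\qquad\inf_{\Lambda_n}P(\lambda)\ge-O_p(m). \tag{18}
$$
By the Cauchy–Schwarz inequality, $\sum_iw_i|\langle\mathsf N_i,\mathsf N\rangle_\lambda|=O_p\{(m\kappa d)^{1/2}\}=o_p(\kappa d)$ on $I_n$. Hence $P(\lambda)=\kappa d\{1+o_p(1)\}$ there.

With $\Delta=\eta_\lambda-\eta_0$, the squared total variation of the measure $\hat{\mathsf M}_i-\mathsf M_i$ is at most $C\mathsf A_i(1)\mathsf A_i(\Delta^2)$ when $\|\Delta\|_\infty\le1$. Also $\max_i\mathsf A_i(1)=O_p(mn^{1/2})$. By (8), (11) and (17),
$$
\sum_i|\hat{\mathsf M}_i-\mathsf M_i|_\lambda^2=O_p(dmn^{1/2}R)=o_p(\bar NR).
$$
So $\sum_i|\hat{\mathsf M}_i|_\lambda^2=d+o_p(\bar NR)$. Combining these results with (16), we obtain on $I_n$
$$
\mathrm{CV}_\alpha(\lambda)-\ell(\eta_0)=\tfrac12\bar NR_\rho(\lambda)\{1+o_p(1)\},\qquad
\mathrm{CV}_*(\lambda)-\ell(\eta_0)=\tfrac12\bar NR_1(\lambda)\{1+o_p(1)\}. \tag{19}
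$$

**Step 5: Large $\lambda$ and the proof of Theorem 1.**

For $\lambda\ge\bar\lambda$, the monotonicity of $\ell(\eta_\lambda)$, (16) and (18) show that either score exceeds $\ell(\eta_0)$ by at least $\{\frac12+o_p(1)\}\bar NB\bar\lambda^p$. This is of larger order than the minima in (19). So both minimizers lie in $I_n$ with probability tending to one. Since
$$
R_\rho(t\lambda(\rho))/R_\rho(\lambda(\rho))=(t^p+qt^{-1/r})/(1+q),
$$
(19) implies $\hat\lambda/\lambda(\rho)\to1$ and $\hat\lambda_*/\lambda(1)\to1$ in probability.

To treat $L_n$, let $\bar\eta=\sum s_\nu\eta_{\nu,0}\zeta_\nu$, evaluated at $\bar\lambda$. The functional $F(\eta)=V(\eta-\eta_0)+\bar\lambda J(\eta)$ equals $F(\bar\eta)+\|\eta-\bar\eta\|_{\bar\lambda}^2$. Step 3 gives $\|\eta_{\bar\lambda}-\bar\eta\|_{\bar\lambda}^2=o_p(\bar\lambda^p)$, so $F(\eta_\lambda)\ge F(\eta_{\bar\lambda})-o_p(\bar\lambda^p)$. As $J(\eta_\lambda)$ is nonincreasing,
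$$
\inf_{\lambda\ge\bar\lambda}V(\eta_\lambda-\eta_0)\ge\{B+o_p(1)\}\bar\lambda^p .
$$
With (16), this shows that $L_n=R(\lambda(1))\{1+o_p(1)\}$.

Finally, $R(\lambda(1))$ is a constant multiple of $\bar N^{-q/(q+1)}$. At $\lambda(\rho)$ we have $R=(1+\rho/q)v$, and $v$ is $\rho^{-1/(q+1)}$ times its value at $\lambda(1)$. This proves (5). The last assertion follows from $\rho\asymp m$. □

**Step 6: Proof of Theorem 2.**

Let $\lambda=\lambda(\rho)$, with $\rho=1$ for the score (4). Replacing $\lambda$ by the selected value $\hat\lambda$ multiplies $s_\nu$ and $\lambda s_\nu$ by $1+o_p(1)$, uniformly in $\nu$. Also $\sum s_\nu\pi_\nu\eta_{\nu,0}\zeta_\nu\to b$ in $L_2(\mu)$. Step 3 therefore gives
$$
V(\eta_{\hat\lambda}-\eta_0-W+\lambda b)=o_p(R(\lambda)),\qquad W(x)=\bar N^{-1}\mathsf M(G_\lambda(x,\cdot)).
$$
Put $\sigma^2(x)=g(x)\lambda^{-1/r}/\bar N$. Applying (17) to evaluation at $x$ shows that $\sigma_{\hat\lambda}(x)/\sigma(x)\to1$ in probability for almost every $x$.

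The variable $W(x)/\sigma(x)$ is a sum of $n$ independent centered terms. Its variance tends to $1-1/r$ by (9). By (8) and the Burkholder–Davis–Gundy inequality, the fourth moments of the terms sum to $O(d^2/n)\to0$. So it is asymptotically normal. The equation for $\lambda(\rho)$ gives
$$
\lambda b(x)/\sigma(x)=\{(1-1/r)\rho/(2r)\}^{1/2}\,\tilde b(x).
$$

Draw $x$ from $\mu$, independently of the data. If $\rho$ has a finite limit, then $R(\lambda)=O(d/\bar N)$, and Slutsky's lemma gives (6). If $\rho\to\infty$, then $(\eta_{\hat\lambda}-\eta_0)(x)/\lambda\to-b(x)$ and $\sigma_{\hat\lambda}(x)/\lambda\to0$ in probability. Hence $\mathrm{ACP}\to0$ when $b\ne0$ almost everywhere. □

## Appendix C: verification of the examples

In one dimension, the next lemma is a form of the equivalent kernel of Silverman (1984).

**Lemma 2** *Let $\mathcal H$ consist of the additive functions $f=\sum_af_a(x_a)$ on $[0,1]$ or $[0,1]^2$ with $J(f)=\sum_a\theta_a^{-1}\int(f_a'')^2<\infty$. Let $\mu$ have a continuous positive density with marginals $\mu_a$. Then Condition 1 holds with $r=4$, and at interior points*
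$$
\lambda^{1/4}G_\lambda(x,y)\to2^{-3/2}\sum_a\theta_a^{1/4}\mu_a(x_a)^{-3/4}I_{[x_a=y_a]}.
$$

*Proof* In two dimensions normalize by $\int f_2=0$. Then $V(f)\asymp\sum_a\int f_a^2$, and compact Sobolev embedding supplies the eigenbasis. The Sobolev inequality on intervals of length $\lambda^{1/4}$ gives $\|f\|_\infty^2\le C\lambda^{-1/4}\|f\|_\lambda^2$. Since $G_\lambda$ is the reproducing kernel for $\|\cdot\|_\lambda$, this is the required bound.

In one dimension we may take $\theta_1=1$. Put $\varphi_\lambda(s)=\lambda^{1/4}G_\lambda(y,y+\lambda^{1/4}s)$. For test functions $\chi$, the reproducing property reads
$$
\int\mu_1(y+\lambda^{1/4}s)\varphi_\lambda\chi\,ds+\int\varphi_\lambda''\chi''\,ds=\chi(0).
$$
Taking $\chi=\varphi_\lambda$ shows that the energy of $\varphi_\lambda$ equals $\varphi_\lambda(0)$, which is bounded. Every locally weak limit in $H^2$ therefore solves $\mu_1(y)\varphi+\varphi^{(4)}=\delta_0$ in $H^2(\mathbb R)$. By Fourier transformation the solution is unique, with $\varphi(0)=2^{-3/2}\mu_1(y)^{-3/4}$. The convergence is locally uniform, which proves the case $x=y$.

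The energy of $\varphi$ is $\varphi(0)$, the limit of the energies of $\varphi_\lambda$. By lower semicontinuity on compact sets, no energy escapes to infinity. The Sobolev inequality on a unit interval then gives $\varphi_\lambda((x-y)\lambda^{-1/4})\to0$ for $x\ne y$.

In two dimensions let $G^a_\lambda$ be the one-dimensional kernels, and put $f_a=\lambda^{1/8}G_\lambda^a(y_a,\cdot)$. For additive $\chi$ with $\int\chi_2=0$,
$$
(V+\lambda J)(f_1+f_2,\chi)=\lambda^{1/8}\chi(y)+V(f_1,\chi_2)+V(f_2,\chi_1).
$$
Each $f_a$ is bounded in $L_2$, and its coefficients in the one-dimensional eigenbasis tend to zero. So $f_a\to0$ weakly. The integral operator whose kernel is the density of $\mu$ is compact, so the last two terms are $o(1)\|\chi\|_\lambda$. Thus $\|f_1+f_2-\lambda^{1/8}G_\lambda(y,\cdot)\|_\lambda\to0$, and the bound on the supremum norm completes the proof. □

In Example 2(i), the density of $\mu$ is proportional to $f_U(u)e^{\eta_0(t,u)}S(t,u)\{1+\mathcal R(1-t,u)\}$, where $S$ and $\mathcal R$ are the conditional survival and renewal functions. Example 1 is the same without $u$. The density is proportional to $f_Ue^{\eta_0}S$ in Example 2(ii), and to $f_Ue^{\eta_0}$ in Example 3. All of these are continuous, positive and free of $n$, so Lemma 2 applies.

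Integration by parts gives $|J(\eta_0,f)|\le CV(f)^{1/2}$. Hence $0<\sum\pi_\nu^2\eta_{\nu,0}^2<\infty$, which is Condition 2 with $p=2$. Condition 3 holds because $\Xi_1$ is either a constant of order $m$, or is dominated by one plus a Poisson variable with mean $O(m)$.

For Condition 4, multiply its left side by $\lambda^{1/4}$ and use dominated convergence. The terms with $j=l$ contribute $m\bar g$. Two different events of a subject share $U_1$ and almost surely have different gap times. These pairs contribute nothing in Example 1. Otherwise they contribute
$$
2^{-3/2}\theta^{1/4}E\{K_1(K_1-1)\mu_u(U_1)^{-3/4}\}=2^{-3/2}\theta^{1/4}m\int\omega\mu_u^{1/4}.
$$
This gives (7), and also the value in Example 3, where $\theta=1$ and $\omega=\tau e^{\eta_0}$. The convergence is uniform in $n$, since the two expectations depend on $n$ only through the factors $\tau$ and $\tau(\tau-1)$, or $\tau$ and $\tau^2$.

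## Appendix D: proof of Theorem 3

**Step 1: Preliminaries.**

Let $k_\tau$ be the largest integer with $\sum_{k<k_\tau}e^{-\eta_0(k)}\le\tau$, so that $k_\tau\asymp\tau$. For each $\epsilon>0$, Chernoff's bound for sums of exponential variables makes $\Pr(|K_1/k_\tau-1|>\epsilon)$ exponentially small in $\tau$. Since $\log n=o(\tau)$,
$$
\gamma:=\max_i|K_i/k_\tau-1|=o_p(1).
$$
We work on the event that $\gamma$ is small. Here $\Xi_i=K_i+1$, so $nw_i=1+O(\gamma)$ and $1-w_i\ge1/3$. With $c=1/(n-1)$ in Lemma 1, we get $\sum c_i^2=O(\gamma^2/n)$.

Let $K_-=\min K_i$ and $K_+=\max K_i$. For $0\le k\le K_+$, let $n_k=\#\{i:K_i>k\}$ and let $e_k>0$ be the total time at risk at level $k$. Then $\ell(\eta)=\sum_k\{e_ke^{\eta(k)}-n_k\eta(k)\}$. The fit $\eta_\lambda$ exists uniquely, because $\ell$ is bounded below, $\mathcal N_J$ contains only linear functions, and at least two levels have events.

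Functions in $\mathcal H_n$ can take arbitrary values at $0,\dots,K_+$. Indeed, $h=f-\Pi f$ lies in $\mathcal H_J$ and vanishes at all $k<K_+$. The side condition defining $\mathcal H_J$ then forces $h(K_+)=0$. That condition is $\sum_kh(k)=0$ for the categorical penalties and includes $\int h'=0$ for the cubic spline.

Put $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, which is at least $(\sqrt a-\sqrt b)^2$. Then
$$
\ell_0:=\inf_{\mathcal H_n}\ell=\sum_{k<K_+}n_k\{1-\log(n_k/e_k)\},\qquad
\ell(\eta)-\ell_0=\sum_k\mathrm{kl}(n_k,e_ke^{\eta(k)}). \tag{20}
$$

**Step 2: The selected fit nearly interpolates.**

By the arithmetic–geometric mean inequality,
$$
\sum_{k<K_+}n_k\log(n_k/e_k)\le\sum_i\sum_{j\le2k_\tau}\log^+(1/T_{ij})=O_p(n\tau).
$$
As $\ell(0)=n\tau$, Lemma 1 gives
$$
\sup_{\lambda>0}|\mathsf N|_\lambda^2=O_p(n\tau),\qquad\inf_{\lambda>0}P(\lambda)\ge-o_p(\tau). \tag{21}
$$

Now hold the data fixed and let $\lambda\downarrow0$. Then $\ell(\eta_\lambda)\to\ell_0$, so $e_ke^{\eta_\lambda(k)}\to n_k$ by (20). Since $H_\lambda(f)\ge\sum_ke_ke^{\eta_\lambda(k)}f(k)^2$,
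$$
\limsup_{\lambda\downarrow0}\sum_i|\mathsf D_i|_\lambda^2\le\sum_{k<K_+}\frac1{n_k}\sum_i\big(I_{[K_i>k]}-w_in_k\big)^2 .
$$
A level $k<K_-$ has $n_k=n$ and contributes $O(\gamma^2)$. There are at most $2\gamma k_\tau$ other levels, and each contributes at most $1+n\sum w_i^2=O(1)$. The total is $O(\gamma\tau)$.

The identity in Lemma 1, the Cauchy–Schwarz inequality and (21) now give $\limsup_{\lambda\downarrow0}P(\lambda)\le o_p(\tau)$. Thus $\inf_\lambda\mathrm{CV}_\alpha\le\ell_0+o_p(\tau)$. Using (21) once more,
$$
\ell(\eta_{\hat\lambda})-\ell_0=o_p(\tau). \tag{22}
$$

**Step 3: The loss.**

We have $N\,\mathrm{KL}(\eta_0,\eta)=\sum_k\mathrm{kl}(e_ke^{\eta_0(k)},e_ke^{\eta(k)})$. For $k<K_-$, $e_ke^{\eta_0(k)}$ equals $\Gamma_k=e^{\eta_0(k)}\sum_iT_{i,k+1}$. The variables $\Gamma_0,\Gamma_1,\dots$ are independent and Gamma$(n,1)$ distributed. Put $\xi_k=(\sqrt{\Gamma_k}-\sqrt n)^2$. By (20), (22) and the triangle inequality,
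$$
\{N\,\mathrm{KL}(\eta_0,\eta_{\hat\lambda})\}^{1/2}\ge\Big(\sum_{k<K_-}\xi_k\Big)^{1/2}-o_p(\tau^{1/2}).
$$

Here $E\xi_k^2\le E(\Gamma_k-n)^4/n^2\le6$. The inequality $\Gamma(n+1)/\Gamma(n+\frac12)>(n+\frac14)^{1/2}$ of Watson (1959) gives
$$
E\xi_k=2n-2\sqrt n\,\frac{\Gamma(n+\frac12)}{\Gamma(n)}\ge2n\Big\{1-\Big(1+\frac1{4n}\Big)^{-1/2}\Big\}\ge\frac14-\frac3{64n}>0.22 .
$$
By Chebyshev's inequality over the levels $k<0.99k_\tau$, we have $\sum_{k<K_-}\xi_k\ge0.21k_\tau$ with probability tending to one. Since $N=nk_\tau\{1+o_p(1)\}$, the theorem follows. □
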